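\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dN}{\mathbb{N}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\title{Stopping Games with I.I.D.\ Private Signals:\\
A Two-Player Counterexample and the\\ Necessity of Conditional Atomlessness}
\author{Claude}
\date{Autonomous unpublished manuscript}

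\begin{document}
\maketitle

\begin{abstract}
Simon, Solan, and Tomkowicz proved that multiplayer stopping games with integrable payoffs have $\ep$-equilibria when the players share a conditionally atomless filtration. We show that it is not enough for each player to have such a filtration of her own. We construct a two-player stopping game with bounded, time-homogeneous payoffs that has no $\ep$-equilibrium for small $\ep$. The players receive countably-valued private signals, the pairs of signals are i.i.d.\ across stages, and only the current signals affect the payoffs.

For this class of games, conditional atomlessness turns out to be the exact condition. A payoff-irrelevant public filtration, independent of the signals, guarantees $\ep$-equilibria for all $\ep>0$ in all games of the class if and only if it is conditionally atomless. Sufficiency holds for any finite number of players, and necessity holds already for two.
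\end{abstract}

\noindent\textbf{Keywords:} Stopping games, quitting games, private signals, nonexistence of equilibrium.

\smallskip
\noindent\textbf{MSC2020 Classification:} Primary: 91A55, 91A27. Secondary: 60G40.

\section{Introduction}

In a stopping game, several players watch a random process, and those who stop first determine everyone's payoff. The model goes back to \cite{Dynkin69}. In discrete time, with integrable payoffs and a filtration common to all players, the theory is largely positive. Two-player zero-sum games have a value (\cite{RSV01}), and two-player non-zero-sum games have $\ep$-equilibria (\cite{SS04}). Simon, Solan, and Tomkowicz \cite{SST26} obtained $\ep$-equilibria for three players, and for any number of players when the filtration is \emph{conditionally atomless}. Their idea is that such a filtration can carry out the public lotteries used by \cite{SS20}.

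Other recent results suggest that this hypothesis is only a convenience. Otte and Moustakas showed that all quitting games have $\ep$-equilibria with no public randomness; see \cite[Section~1 and Appendix~B]{Cardozo26}. \cite{Yin26} showed the same for stochastic games with finitely many players and actions, countably many public states, perfect monitoring, and bounded Borel payoffs.

In this paper, we show that the hypothesis becomes indispensable under a very mild form of private information. We add to a quitting game one private signal per player per stage, taking countably many values. The vectors of signals are i.i.d.\ across stages, and the payoffs are bounded functions of the set of stopping players and of the current signals. Whatever a player knows privately is therefore payoff-irrelevant one stage later.

Our main result is a symmetric \emph{two-player} game of this kind with no $\ep$-equilibrium for small $\ep$. Each player's own signals generate a conditionally atomless filtration. Hence neither theorem of \cite{SST26}, nor even the two-player theorem of \cite{SS04}, extends to such signals. Moreover, for every public filtration that is not conditionally atomless, a version of the game has no $\ep$-equilibrium even when the players also observe that filtration. Conversely, a conditionally atomless public filtration restores existence in all games of the class, with any finite number of players. In both statements, the public filtration is independent of the signals and does not enter the payoffs.

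Private information is known to obstruct existence in other ways. Laraki showed that a zero-sum stopping game with asymmetric information may have no value; see \cite[Section~1.2]{Jacobovic}. A public coin cannot repair the lack of a value, so that obstruction is absent from our class. The Bayesian games without $\ep$-equilibria of \cite{Hellman14} and \cite{ST18} rely on uncountable type spaces and on measurability. In our example the signals are discrete, and one public coin toss per stage removes the problem.

The signals in the example are modeled on the electronic mail game of \cite{Rubinstein89}. The payoffs combine the infection argument of that paper with undercutting, as in the traveler's dilemma of \cite{Basu94}. The players might use their past signals as a correlation device, and we exclude this by the tensorization theorem of \cite{Witsenhausen75}. The existence proof uses the lotteries and small stopping probabilities of \cite{SS20}, and it simulates lotteries as in \cite{SST26}. In place of linear complementarity it uses a minimization argument, related to the descent argument of Otte as presented in \cite[Appendix~A]{Cardozo26}.

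Section~\ref{sec:model} contains the model, the example, and the results, and Section~\ref{sec:prelim} collects the tools. Nonexistence is proved in Section~\ref{sec:proof}, using a proposition whose proof occupies Section~\ref{sec:prop}. Existence is proved in Section~\ref{sec:exist}. Section~\ref{sec:discussion} discusses the assumptions.

\section{The Model and the Main Results}
\label{sec:model}

The set of stages is $\dN=\{0,1,2,\dots\}$. In two-player games, $j$ denotes the opponent of player $i$. For real $d$ we write $d^+=\max\{d,0\}$ and $d^-=\max\{-d,0\}$.

\subsection{Quitting Games with Signals}

\begin{definition}[Quitting game with signals]
A \emph{quitting game with signals} consists of:
\begin{itemize}
\item a finite set of players $I=\{1,\dots,n\}$;
\item a finite or countable set of signals $S^i$ for each $i\in I$;
\item a distribution $\nu$ on $S=\prod_{i\in I}S^i$ whose marginals have full support;
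\item a bounded function $X_J=(X^i_J)_{i\in I}\colon S\to\dR^n$ for each nonempty $J\subseteq I$.
\end{itemize}
\end{definition}

The game is played with a \emph{public filtration} $\dF=(\calF_t)_{t\in\dN}$ on a probability space $(\Omega,\calF,\prob)$. We set $\calF_\infty=\vee_t\calF_t$. The signal vectors $s_t=(s^i_t)_{i\in I}$ are i.i.d.\ with law $\nu$. The players randomize by means of i.i.d.\ variables $\zeta^i_t$, uniform on $[0,1]$. We realize all of these on a product space, so that $\calF_\infty$, the signals, and the randomizations are independent.

\subsection{Strategies, payoffs, and equilibria}

A \emph{strategy} of player $i$ is a stopping time $\tau^i$, with values in $\dN\cup\{\infty\}$, of the filtration
\[
\calF_t\vee\sigma(s^i_u,\zeta^i_u\colon u\le t),\qquad t\in\dN.
\]
Thus a player may use all her past signals. Given a profile $\tau=(\tau^i)_{i\in I}$, let $\theta=\min_i\tau^i$ and $J=\{i\colon\tau^i=\theta\}$. The realized and expected payoffs are
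\[
u^i(\tau)=X^i_J(s_\theta)\one_{\{\theta<\infty\}},\qquad \gamma^i(\tau)=\E[u^i(\tau)].
\]
The profile is an \emph{$\ep$-equilibrium} if $\gamma^i(\sigma^i,\tau^{-i})\le\gamma^i(\tau)+\ep$ for all players $i$ and strategies $\sigma^i$.

\subsection{Conditionally Atomless Filtrations}

\begin{definition}[\cite{Delbaen20}, \cite{SST26}]
\label{def:atomless}
The filtration $\dF$ is \emph{conditionally atomless} if, for all $m\in\dN$ and $A\in\calF_\infty$, some $A'\in\calF_\infty$ with $A'\subseteq A$ satisfies
\[
0<\prob(A'\mid\calF_m)<\prob(A\mid\calF_m)\quad\text{a.s.\ on }\{\prob(A\mid\calF_m)>0\}.
\]
\end{definition}

The natural filtration of a nondegenerate i.i.d.\ sequence has this property. The trivial filtration does not.

\subsection{The Example}
\label{sec:example}

Fix $\delta=1/100$ and $L=10^4$. There are two players, and $S^1=S^2=\dN$. Each player's signal has the law $\mu$ given by
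\[
\mu_0=1-\delta,\qquad \mu_k=\delta2^{-k}\quad(k\ge1).
\]
Let $\kappa$ be the distribution on $\dN^2$ with both marginals $\mu$ that satisfies
\[
\kappa(k,k+1)=\kappa(k+1,k)=\mu_k/4\qquad(k\ge1)
\]
and has its remaining mass on the diagonal. For $\rho\in(0,1)$, the pair of signals has the law
\[
\nu_\rho=(1-\rho)\,\mu\otimes\mu+\rho\,\kappa .
\]
For $k,l\ge1$ define the \emph{bonus}
\[
\beta(k,l)=
\begin{cases}
L\mu_k/\nu_\rho(k,l), & l=k-1,\\
\mu_k/\nu_\rho(k,l), & l=k+1,\\
0, & \text{otherwise}.
\end{cases}
\]
Since $\nu_\rho\ge\rho\kappa$, we have $0\le\beta\le 2L/\rho$. Set $W=1+2L/\rho$.

\begin{definition}[The game $\Gamma_\rho$]
Stopping on the signal $0$ is called a \emph{foul}. A player who fouls receives $-1$, and her opponent receives $W$ unless she fouls as well. If the game ends without a foul, then player $i$ receives
\[
\begin{cases}
0, & \text{if only player $j$ stops},\\
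1, & \text{if only player $i$ stops},\\
1+\beta(s^i_\theta,s^j_\theta), & \text{if both stop}.
\end{cases}
\]
\end{definition}

The only purpose of the payoffs after a foul is to make stopping on the signal $0$ useless, even as a threat.

\subsection{Main Results}

\begin{theorem}[Nonexistence]
\label{thm:main}
Let $\dF$ be a filtration that is not conditionally atomless, for instance the trivial one. For every sufficiently small $\rho>0$ there is $\ep>0$ such that $\Gamma_\rho$, played with the public filtration $\dF$, has no $\ep$-equilibrium.
\end{theorem}

How small $\rho$ must be depends on $\dF$.

\begin{theorem}[Existence]
\label{thm:exist}
A quitting game with signals that is played with a conditionally atomless public filtration has an $\ep$-equilibrium for every $\ep>0$.
\end{theorem}

\begin{corollary}
The following properties of a filtration $\dF$ are equivalent.
\begin{enumerate}[(i)]
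\item $\dF$ is conditionally atomless.
\item All quitting games with signals, played with $\dF$, have $\ep$-equilibria for all $\ep>0$.
\item All two-player quitting games with signals, played with $\dF$, have $\ep$-equilibria for all $\ep>0$.
\end{enumerate}
\end{corollary}

\subsection{Sketch of the Proof of Theorem~\ref{thm:main}}

\paragraph{Reductions.}
Fouls can be removed from any approximate equilibrium. When $\rho$ is small, the two private histories are nearly independent, however long they are. The correlation of the \emph{current} signals still matters, because the bonus is scaled to offset it. This leads to an auxiliary game that does not depend on $\rho$, in which the players ignore past signals.

\paragraph{The auxiliary game.}
Stopping on signal $k$ earns a large bonus if the opponent stops on the more common signal $k-1$, and a small bonus if she stops on the rarer signal $k+1$. We follow the two best-response values backward in time.

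When both values are high, the small bonus does not justify stopping. The most common signal on which someone stops should then be dropped, and stopping unravels. When both values are close to $1$, the small bonus does justify stopping. Sure stopping on one signal then infects all the more common nonzero signals, and both values jump to the high region. Between these regions, the lower value rises whenever both players stop with positive probability.

So only a bounded amount of stopping is compatible with near-optimal play, and the game lasts forever with probability bounded away from $0$. But then a player gains by stopping late.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Conditional Atomlessness and Conditional Atoms}

The first lemma is used for existence, and the second, which is standard, for nonexistence.

\begin{lemma}[{\cite[Lemma~3]{Delbaen20}; see \cite[Section~2.3]{SST26}}]
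\label{lem:coin}
If $\dF$ is conditionally atomless, then for every $m$ some event in $\calF_\infty$ has probability $1/2$ and is independent of $\calF_m$.
\end{lemma}

\begin{lemma}[A conditional atom]
\label{lem:atom}
If $\dF$ is not conditionally atomless, then there are $m\in\dN$ and $A\in\calF_\infty$ with $\prob(A)>0$ such that every $\calF_\infty$-measurable $[0,1]$-valued variable agrees a.s.\ on $A$ with an $\calF_m$-measurable one.
\end{lemma}

\begin{proof}
Let Definition~\ref{def:atomless} fail for $m$ and $A_0$. Call $H\in\calF_m$ \emph{splittable} if some $A'\in\calF_\infty$ with $A'\subseteq A_0$ satisfies $0<\prob(A'\mid\calF_m)<\prob(A_0\mid\calF_m)$ a.s.\ on $H$. Countable unions of splittable events are splittable, so there is a splittable $H$ of maximal probability. The event $A=A_0\setminus H$ is not null, since otherwise $A_0$ would satisfy the definition.

Let $F\in\calF_\infty$. By maximality, $\prob(A\cap F\mid\calF_m)$ a.s.\ equals either $0$ or $\prob(A\mid\calF_m)$. Hence $F$ agrees a.s.\ on $A$ with $\{\prob(A\cap F\mid\calF_m)>0\}\in\calF_m$. Approximation by simple functions completes the proof.
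\end{proof}

\subsection{Maximal Correlation}

A pair of random elements $(Y^1,Y^2)$ has \emph{maximal correlation at most $\rho$} if
\[
|\mathrm{Cov}(f,g)|\le\rho\sqrt{\mathrm{Var}(f)\,\mathrm{Var}(g)}
\]
for all square-integrable functions $f$ of $Y^1$ and $g$ of $Y^2$.

\begin{theorem}[\cite{Witsenhausen75}]
\label{thm:wit}
If the pairs $(Y^1_t,Y^2_t)$ are mutually independent and each has maximal correlation at most $\rho$, then so does the pair of sequences $((Y^1_t)_t,(Y^2_t)_t)$.
\end{theorem}

The case of infinite sequences follows from the finite case by martingale convergence.

Covariances between functions of the two signals under $\nu_\rho$ are $\rho$ times those under $\kappa$. So $(s^1_t,s^2_t)$ has maximal correlation at most $\rho$, while $(\zeta^1_t,\zeta^2_t)$ has maximal correlation $0$. By Theorem~\ref{thm:wit}, in $\Gamma_\rho$ any $\{0,1\}$-valued functions $f$ of $(s^1_t,\zeta^1_t)_{t\in\dN}$ and $g$ of $(s^2_t,\zeta^2_t)_{t\in\dN}$ satisfy
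\begin{equation}
\label{eq:cov}
\bigl|\E[fg]-\E[f]\E[g]\bigr|\le\frac\rho2\bigl(\E[f]+\E[g]\bigr)\le\rho .
\end{equation}

\subsection{The Auxiliary Game}
\label{sec:aux}

An \emph{action} is a sequence $x=(x_k)_{k\ge1}$ in $[0,1]$, where $x_k$ stands for the probability of stopping on signal $k$. With the convention $x_0=0$, set
\[
|x|=\sum_{k\ge1}\mu_kx_k\le\delta,\qquad (Bx)_k=Lx_{k-1}+x_{k+1}\le L+1\quad(k\ge1).
\]
From now on, sums over $k$ run over $k\ge1$. Since $\mu_{k+1}=\mu_k/2$,
\begin{equation}
\label{eq:B}
\frac L2|x|\le\sum_k\mu_k(Bx)_k\le L|x|.
\end{equation}

\begin{definition}[The games $\calA$ and $\calA(\dF)$]
A strategy of player $i$ in $\calA$ is a sequence of actions $(x^i_t)_{t\in\dN}$. Let $Q^i_t=\prod_{u<t}(1-|x^i_u|)$ and $Q_t=Q^1_tQ^2_t$. The payoff of player $i$ is
\begin{equation}
\label{eq:g}
g^i(x)=\sum_{t\in\dN}Q_t\sum_k\mu_k\,x^i_{t,k}\bigl(1+(Bx^j_t)_k\bigr)\in[0,L+2].
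\end{equation}
In $\calA(\dF)$, the strategies are the $\dF$-adapted sequences of actions, and the payoff is $\E[g^i(x)]$.
\end{definition}

The next result is the core of the example. Its proof is deferred to Section~\ref{sec:prop}.

\begin{proposition}
\label{prop:aux}
There is $\ep_0\in(0,1)$ such that $\calA$ has no $\ep_0$-equilibrium.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\subsection{Reduction Steps}

\begin{lemma}
\label{lem:reduction}
Let $\dF$ be any filtration. If $\Gamma_\rho$, played with $\dF$, has an $\ep$-equilibrium, then $\calA(\dF)$ has a $\bigl((1+2W)\ep+8\sqrt\rho+2L\rho\bigr)$-equilibrium.
\end{lemma}

\begin{proof}
Call a strategy \emph{foul-free} if it never stops on the signal $0$.

\step{Step 1: Removing fouls.}
Let $\tau$ be an $\ep$-equilibrium. Let $\bar\tau^i$ equal $\infty$ when $\tau^i$ stops on the signal $0$, and $\tau^i$ otherwise. If player $i$ fouls at $\theta$ under $\tau$, then switching to $\bar\tau^i$ raises her payoff by at least $1$. Otherwise the switch does not change the outcome. So each player fouls at $\theta$ with probability at most $\ep$, and therefore
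\[
\gamma^i(\bar\tau)\ge\gamma^i(\tau)-2W\ep .
\]
Let $\sigma^i$ be foul-free. The outcomes of $(\sigma^i,\tau^j)$ and $(\sigma^i,\bar\tau^j)$ differ only if the former ends with a foul by $j$, which gives player $i$ the largest payoff, $W$. Hence
\[
\gamma^i(\sigma^i,\bar\tau^j)\le\gamma^i(\sigma^i,\tau^j)\le\gamma^i(\bar\tau)+(1+2W)\ep .
\]

\step{Step 2: From foul-free strategies to strategies in $\calA(\dF)$.}
Let $\sigma=(\sigma^1,\sigma^2)$ be any foul-free profile. In Steps 2--4 we fix $\omega\in\Omega$, and probabilities refer to the signals and randomizations only. Define
\[
x^i_{t,k}=\prob(\sigma^i=t\mid\sigma^i\ge t,\ s^i_t=k).
\]
The event $\{\sigma^i\ge t\}$ has probability at least $(1-\delta)^t$ and is independent of $s^i_t$. It follows that
\[
\prob(\sigma^i\ge t)=Q^i_t,\qquad\prob(\sigma^i=t,\ s^i_t=k)=Q^i_t\mu_kx^i_{t,k}.
\]
As a function of $\omega$, the action $x^i_t$ is $\calF_t$-measurable by Fubini's theorem. The map $\sigma^i\mapsto x^i$ is onto the strategies of $\calA(\dF)$, since $x^i$ is the image of the strategy that stops at the first $t$ with $s^i_t\ge1$ and $\zeta^i_t<x^i_{t,s^i_t}$.

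The payoff of player $i$ under $\sigma$ is $\prob(\sigma^i\le\sigma^j,\ \sigma^i<\infty)$ plus her expected bonus. We compare each part with the corresponding part of \eqref{eq:g}.

\step{Step 3: The probability of stopping first.}
Let $M=\lceil\rho^{-1/2}\rceil$. For $t\in\dN\cup\{\infty\}$ let $A_t=\{\sigma^i\le t,\ \sigma^i<\infty\}$. Partition $\dN\cup\{\infty\}$ into the sets
\[
T_m=\{t\colon m/M\le\prob(A_t)<(m+1)/M\},\qquad m=0,\dots,M,
\]
discarding empty ones. Let $A_m^-$ and $A_m^+$ be the intersection and the union of the nested events $A_t$, $t\in T_m$. Then $\prob(A^+_m)-\prob(A^-_m)\le1/M$, and
\[
\sum_m\one_{A^-_m}\one_{\{\sigma^j\in T_m\}}
\le\one_{\{\sigma^i\le\sigma^j,\,\sigma^i<\infty\}}
\le\sum_m\one_{A^+_m}\one_{\{\sigma^j\in T_m\}}.
\]
Take expectations under the true law, and also under the law that has the same marginals but makes the two players' data independent. By \eqref{eq:cov}, the expectation of each summand differs by at most $\rho$ between the two laws. Under the second law, the two bounds differ by at most $1/M$ in expectation, and the middle term has expectation $\sum_tQ_t|x^i_t|$. Hence
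\begin{equation}
\label{eq:first}
\Bigl|\prob(\sigma^i\le\sigma^j,\ \sigma^i<\infty)-\sum_tQ_t|x^i_t|\Bigr|\le\frac1M+(M+1)\rho\le4\sqrt\rho .
\end{equation}

\step{Step 4: The bonus.}
Let $f^i_{t,k}$ be the indicator of $\{\sigma^i=t\}$, evaluated after replacing $s^i_t$ by $k$. It depends only on $(s^i_u)_{u<t}$ and $(\zeta^i_u)_{u\le t}$. We have
\[
f^i_{t,0}=0,\qquad\E[f^i_{t,k}]=Q^i_tx^i_{t,k},\qquad\sum_{t,k}\mu_k\E[f^i_{t,k}]\le1.
\]
The pair $(f^i_{t,k},f^j_{t,l})$ is independent of $s_t$. So the expected bonus of player $i$ is
\[
\sum_t\sum_{k,l\ge1}\nu_\rho(k,l)\beta(k,l)\E[f^i_{t,k}f^j_{t,l}]
=\sum_{t,k}\mu_k\Bigl(L\,\E[f^i_{t,k}f^j_{t,k-1}]+\E[f^i_{t,k}f^j_{t,k+1}]\Bigr).
\]
Replacing each expectation of a product by the product of the expectations yields $\sum_tQ_t\sum_k\mu_kx^i_{t,k}(Bx^j_t)_k$. By the first inequality in \eqref{eq:cov}, the total error is at most
\begin{equation}
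\label{eq:bonus}
\frac{L\rho}2\Bigl(1+\frac12\Bigr)+\frac\rho2(1+2)\le L\rho .
\end{equation}

\step{Step 5: Conclusion.}
Integrating \eqref{eq:first} and \eqref{eq:bonus} over $\omega$ gives $|\gamma^i(\sigma)-\E[g^i(x)]|\le4\sqrt\rho+L\rho$ for every foul-free profile $\sigma$ and its image $x$. By Step~1, and since the map of Step~2 is onto, the image of $\bar\tau$ is the required approximate equilibrium.
\end{proof}

\subsection{Playing on a Conditional Atom}

\begin{lemma}
\label{lem:AF}
If $\dF$ is not conditionally atomless, then $\calA(\dF)$ has no $\ep_1$-equilibrium for some $\ep_1>0$.
\end{lemma}

\begin{proof}
Take $m$ and $A$ from Lemma~\ref{lem:atom}, and let $\eta=\ep_0/(4(L+2))$. By L\'evy's zero--one law, there is $t_0\ge m$ for which $H=\{\prob(A\mid\calF_{t_0})\ge1-\eta\}$ has positive probability.

Let $x$ be a profile in $\calA(\dF)$. Its tail $(x_t)_{t\ge t_0}$ agrees a.s.\ on $A$ with an $\calF_{t_0}$-measurable sequence $\tilde x$. For each $\omega$, view $\tilde x(\omega)$ as a profile in $\calA$. By Proposition~\ref{prop:aux}, some player has a deviation from it that gains more than $\ep_0$.

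By Fatou's lemma, $g^i$ is lower semicontinuous under coordinatewise convergence. The deviation can thus be taken from the countable set of strategies with finitely many nonzero coordinates, all rational. Choosing the first suitable player and deviation in a fixed enumeration makes both $\calF_{t_0}$-measurable.

Let $H_i$ be the part of $H$ on which player $i$ is chosen, and fix $i$ with $\prob(H_i)\ge\prob(H)/2$. Let player $i$ follow $x^i$, except that on $H_i$ she switches at stage $t_0$ to the chosen deviation. On $H_i$, her expected gain given $\calF_{t_0}$ is at least
\[
Q_{t_0}\bigl((1-\eta)\ep_0-\eta(L+2)\bigr)\ge(1-\delta)^{2t_0}\ep_0/2 .
\]
She therefore gains at least $(1-\delta)^{2t_0}\prob(H)\ep_0/4$, a positive number that does not depend on $x$.
\end{proof}

Theorem~\ref{thm:main} follows. The number $\ep_1$ does not depend on $\rho$. Take any $\rho$ with $8\sqrt\rho+2L\rho\le\ep_1/2$, and set $\ep=\ep_1/(2+4W)$. By Lemma~\ref{lem:reduction}, an $\ep$-equilibrium of $\Gamma_\rho$ would contradict Lemma~\ref{lem:AF}. \qed

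\section{Proof of Proposition~\ref{prop:aux}}
\label{sec:prop}

\subsection{One-Stage Estimates}

Fix two actions $x^1,x^2$ and a vector $w\in[0,\infty)^2$. Think of $1+w_i$ as the best-response value of player $i$ from the next stage on. Set
\[
a_i=|x^i|,\qquad q=\min\{a_1,a_2\},\qquad h_i=(1-a_j)(1+w_i)-1,\qquad d^i_k=(Bx^j)_k-h_i .
\]
Continuing is worth $1+h_i$, and $d^i_k$ is the advantage of stopping on signal $k$. Note that
\begin{equation}
\label{eq:h}
h_i\ge-a_j\ge-\delta,\qquad 0.99\,w_i-0.01\le h_i\le w_i .
\end{equation}
Define the \emph{gain} and the \emph{regret} of player $i$ by
\[
G_i=\sum_k\mu_k(d^i_k)^+,\qquad
r_i=\sum_k\mu_k\bigl[(1-x^i_k)(d^i_k)^++x^i_k(d^i_k)^-\bigr]=G_i-\sum_k\mu_kx^i_kd^i_k,
\]
and let $r=r_1+r_2$. The best-response value from the current stage on is $1+w'_i$, where
\begin{equation}
\label{eq:w}
w'_i=h_i+G_i=w_i-a_j(1+w_i)+G_i .
\end{equation}

\begin{lemma}
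\label{lem:stage}
Let $C=33L$.
\begin{enumerate}[(a)]
\item $G_i\le(L+2)q+r_i$.
\item If $h_1,h_2\ge3/2$, then $a_1+a_2\le Cr$.
\item If $h_1,h_2\le1/2$, then either $G_1,G_2\ge4$ or $G_1,G_2\le Cr$.
\item If $h_i\le3$ and $h_j\ge1/5$, then $G_i\ge6a_j-Cr$.
\end{enumerate}
\end{lemma}

Part (b) expresses unraveling, and part (c) expresses infection.

\begin{proof}
We use repeatedly that $\sum_{k>\ell}\mu_k=\mu_\ell$ for $\ell\ge1$, and that $G_i$ and $r$ are sums of nonnegative terms. The least element of an empty set is $\infty$, and $\mu_\infty=0$.

\step{Part (a).}
By \eqref{eq:B}, $\sum_k\mu_kx^i_k(Bx^j)_k\le\min\{(L+1)a_i,La_j\}\le(L+1)q$. By \eqref{eq:h}, $-h_ia_i\le a_1a_2\le q$. The two left-hand sides add up to $G_i-r_i$.

\step{Part (b).}
Let $\ell$ be the least $k$ with $\max\{x^1_k,x^2_k\}\ge1/(4L)$. For $k\le\ell$ and both players, $d^i_k\le\frac14+1-\frac32=-\frac14$. Hence $\sum_{k\le\ell}\mu_k(x^1_k+x^2_k)\le4r$, and in particular $\mu_\ell\le16Lr$. Therefore $a_1+a_2\le4r+2\mu_\ell\le Cr$.

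\step{Part (c).}
Let $\ell$ be the least $k$ with $\max\{x^1_k,x^2_k\}\ge3/4$. The signals $k<\ell$ contribute at most $4r$ to $G_i$. Since $d^i_k\le L+2$, we get $G_i\le4r+2(L+2)\mu_\ell$. It thus suffices to show that $\mu_\ell\le8r$ or $G_1,G_2\ge4$. We may assume that $\ell<\infty$ and $x^1_\ell\ge3/4$.

If $\ell\ge2$, then $d^2_{\ell-1}\ge1/4$ and $x^2_{\ell-1}<3/4$. So $r\ge\mu_{\ell-1}/16=\mu_\ell/8$.

If $\ell=1$, then $d^2_2\ge3L/4-1/2\ge7000$. When $x^2_2<3/4$, this gives $r\ge7000\mu_2/4\ge\mu_1$. When $x^2_2\ge3/4$, we also have $d^1_3\ge7000$, and both gains are at least $7000\mu_3>4$.

\step{Part (d).}
Write $x=x^i$, $z=x^j$, and $h=h_i$. Call a signal $k$ \emph{heavy} if $Lz_k\ge2h$, and \emph{light} otherwise. If $k$ is heavy, then $d^i_{k+1}\ge Lz_k/2$. Hence
\[
\sum_{k\text{ heavy}}\mu_kz_k\le4G_i/L .
\]
If $h\le0$, all signals are heavy and we are done. Assume $h>0$.

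Let $\ell$ be the least $k$ with $x_k\ge1/(20L)$. For $k\le\ell-2$ we have $(Bx)_k\le1/10$, so $d^j_k\le-1/10$. These signals contribute at most $10r$ to $a_j$. The light signals $k\ge\ell-1$ contribute at most $(2h/L)\cdot4\mu_\ell$. Thus
\begin{equation}
\label{eq:aj}
a_j\le4G_i/L+10r+8h\mu_\ell/L .
\end{equation}
We claim that
\begin{equation}
\label{eq:claim}
h\mu_\ell\le G_i+40Lr .
\end{equation}
This is clear if $\ell=\infty$. Otherwise, at least one of the following cases occurs.
\begin{itemize}
\item $z_{\ell+1}\ge h/4$. Then $d^i_{\ell+2}\ge(L/4-1)h\ge4h$, so $G_i\ge4h\mu_{\ell+2}=h\mu_\ell$.
\item $z_{\ell+1}<h/4$ and $Lz_{\ell-1}<h/4$. Then $d^i_\ell\le-h/2$, so $r\ge h\mu_\ell/(40L)$.
\item $z_{\ell+1}<h/4$ and $x_\ell>h_j/4$. Then $d^j_{\ell+1}\ge(L/4-1)h_j\ge24$ and $z_{\ell+1}<3/4$, so $r\ge6\mu_{\ell+1}=3\mu_\ell\ge h\mu_\ell$.
\item $Lz_{\ell-1}\ge h/4$ and $x_\ell\le h_j/4$. Then $\ell\ge2$ and $(Bx)_{\ell-1}\le\frac1{20}+\frac{h_j}4\le\frac{h_j}2$. So $d^j_{\ell-1}\le-1/10$, and $r\ge\mu_{\ell-1}z_{\ell-1}/10\ge h\mu_\ell/(20L)$.
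\end{itemize}
This proves \eqref{eq:claim}. Together with \eqref{eq:aj} it gives $a_j\le12G_i/L+330r$, which implies~(d).
\end{proof}

\subsection{Small Regret Allows Only Bounded Stopping}

\begin{lemma}
\label{lem:chain}
Let $w^0,\dots,w^N\in[0,L+1]^2$. Suppose that each $w^{m+1}$ is obtained from $w^m$ by \eqref{eq:w} with some pair of actions, and denote the associated quantities by $a^m_i$, $q^m$, $r^m$. If $\sum_{m<N}r^m\le1/(24C)$, then
\[
\sum_{m<N}(a^m_1+a^m_2)\le11L .
\]
\end{lemma}

\begin{proof}
Let $\varphi(w)=\min\{w_1,w_2,3\}$ and $\psi(w)=\max\{w_1,w_2\}$. Steps 1 and 2 concern a single transition from $w$ to $w'$.

\step{Step 1: If $\psi(w)\ge1/3$, then $\varphi(w')\ge\varphi(w)+q-4Cr$.}
Suppose first that $\varphi(w)\ge2$. By \eqref{eq:h} and Lemma~\ref{lem:stage}(b), $a_1+a_2\le Cr$. Also $w'_i\ge h_i\ge\varphi(w)-4a_j$ for both players. Hence $\varphi(w')\ge\varphi(w)+q-4(a_1+a_2)$, as required.

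Suppose next that $\varphi(w)<2$, so that $\varphi(w)+q<3$. It is enough to show that $w'_i\ge\varphi(w)+q-Cr$ for each $i$.
\begin{itemize}
\item If $h_i>3$, then $w'_i>3$.
\item If $w_j<1/4$, then $w_i\ge1/3$, so $w'_i\ge h_i\ge0.32\ge\varphi(w)+q$.
\item Otherwise, \eqref{eq:h} gives $h_j\ge1/5$ and $1+w_i\le5$. By \eqref{eq:w} and Lemma~\ref{lem:stage}(d), $w'_i\ge w_i+a_j-Cr$.
\end{itemize}

\step{Step 2: If $\psi(w)\le1/2$, then $\varphi(w')=3$ or $\psi(w')\le\psi(w)-q+Cr$.}
Lemma~\ref{lem:stage}(c) applies. In its first alternative, $w'_i\ge4-\delta$ for both players. In its second, $w'_i\le w_i-a_j+Cr$ for both players.

\step{Step 3: $\sum_{m<N}q^m\le4$.}
Let $e^m=4Cr^m$, so that $\sum_me^m\le1/6$. Let $m_1$ be the first index with $\psi(w^{m_1})<1/3$, and let $m_2$ be the first index from $m_1$ on with $\varphi(w^{m_2})=3$. Each is set to $N$ if there is no such index.

For $m<m_1$, Step~1 applies. These transitions contribute at most $3$ to $\sum_m(q^m-e^m)$.

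For $m_1\le m<m_2-1$, the first alternative of Step~2 fails. By induction, $\psi(w^m)\le\frac13+\frac16$ and the second alternative holds. These transitions contribute at most $1/3$. If $m_1<m_2$, the transition $m_2-1$ contributes at most $\delta$.

For $m_2\le m<N$, induction shows that $\varphi(w^m)\ge3-\frac16$ and that Step~1 applies. Since $\varphi\le3$, these transitions contribute at most $0$.

In total, $\sum_mq^m\le3+\frac13+\delta+\frac16\le4$.

\step{Step 4: Conclusion.}
By \eqref{eq:w} and Lemma~\ref{lem:stage}(a), every transition satisfies
\[
a_1+a_2\le(w_1+w_2)-(w'_1+w'_2)+2(L+2)q+r .
\]
Summing over $m$ gives the bound $2(L+1)+8(L+2)+1\le11L$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:aux}}

Fix a profile $x$ in $\calA$, and let $a_{i,t}=|x^i_t|$. In the game that starts at stage $t$, let $U^i_t$ be the payoff of player $i$ under the tail of $x$. Let $V^i_t\in[0,L+2]$ be the supremum of her payoffs against the tail of $x^j$. Splitting off the first stage gives
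\begin{equation}
\label{eq:bellman}
V^i_t=\max_{z}\Bigl\{\sum_k\mu_kz_k\bigl(1+(Bx^j_t)_k\bigr)+(1-|z|)(1-a_{j,t})V^i_{t+1}\Bigr\},
\end{equation}
where $z$ ranges over all actions.

We first check that $V^i_t\ge1$. Suppose that $b=\inf_tV^i_t<1$. Taking $z\equiv1$ and using \eqref{eq:B}, we obtain for every $t$
\[
V^i_t\ge\delta+\tfrac L2a_{j,t}+(1-\delta)(1-a_{j,t})b\ge\delta+(1-\delta)b .
\]
The right-hand side exceeds $b$, a contradiction.

Thus $w_t=(V^1_t-1,V^2_t-1)$ lies in $[0,L+1]^2$. Equation \eqref{eq:bellman} says that $w_t$ is obtained from $w_{t+1}$ by \eqref{eq:w} with the actions $x^1_t,x^2_t$. Let $r_t$ be the associated sum of regrets, and let $R_t=\sum_i(V^i_t-U^i_t)\ge0$. The regret of player $i$ is what she loses by taking $z=x^i_t$ in \eqref{eq:bellman}. Hence $R_t=r_t+(1-a_{1,t})(1-a_{2,t})R_{t+1}$. For every $N$ we therefore have
\[
R_0=\sum_{t<N}Q_tr_t+Q_NR_N,\qquad Q_N\ge\exp\Bigl(-2\sum_{t<N}(a_{1,t}+a_{2,t})\Bigr).
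\]

\step{Case 1: $\sum_{t\in\dN}(a_{1,t}+a_{2,t})\le11L$.}
Then $U^i_N\le(L+2)\sum_{t\ge N}a_{i,t}\to0$, while $V^i_N\ge1$. So $R_0\ge2e^{-22L}$.

\step{Case 2: $\sum_{t\in\dN}(a_{1,t}+a_{2,t})>11L$.}
Let $N$ be minimal with $\sum_{t<N}(a_{1,t}+a_{2,t})>11L$. Then $Q_N\ge e^{-23L}$. Lemma~\ref{lem:chain}, applied to $w_N,w_{N-1},\dots,w_0$, shows that $\sum_{t<N}r_t>1/(24C)$. So $R_0>e^{-23L}/(24C)$.

\medskip
In both cases, some player can gain more than $\ep_0=e^{-23L}/(48C)$. \qed

\section{Proof of Theorem~\ref{thm:exist}}
\label{sec:exist}

Consider an $n$-player quitting game with signals, played with a conditionally atomless $\dF$. Normalize the payoffs to lie in $[-1,1]$, and let
\[
y^i=\sup_{k\in S^i}\E_\nu\bigl[X^i_{\{i\}}(s)\mid s^i=k\bigr].
\]
Let $\calH_m$ be generated by $\calF_m$ and by all signals and randomizations before stage $m$. The signals and randomizations of stage $t$ are independent of $\calH_t$. So for $t\ge m$, $A\in\calH_m$, and any strategy $\sigma^i$,
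\begin{equation}
\label{eq:solo}
\E\bigl[\one_{A\cap\{\sigma^i=t\}}X^i_{\{i\}}(s_t)\bigr]\le y^i\,\prob(A\cap\{\sigma^i=t\}).
\end{equation}
If $y^i\le0$ for all $i$, never stopping is thus an equilibrium. Assume that some $y^i$ is positive.

Fix $\eta\in(0,1)$. For each $i$ choose a signal $k_i\in S^i$ such that the vector $Z_i=\E_\nu[X_{\{i\}}(s)\mid s^i=k_i]$ satisfies $Z^i_i>y^i-\eta$, and also $Z^i_i>0$ if $y^i>0$. Let
\[
D=\{v\in\dR^n\colon v^i\ge y^i-\eta\text{ for all }i\in I\}.
\]

\begin{definition}[Attainable pairs]
A pair $(v,R)\in[-1,1]^n\times[0,1]$ is \emph{attainable} if, for all $m\in\dN$ and $\alpha>0$, there is a profile $\tau$ with no stopping before stage $m$ such that
\[
\E[\one_Au^i(\tau)]\ge\prob(A)(v^i-R)-\alpha,\qquad
\E[\one_Au^i(\sigma^i,\tau^{-i})]\le\prob(A)(v^i+2\eta)+\alpha
\]
for all $i\in I$, $A\in\calH_m$, and strategies $\sigma^i\ge m$. We call $\tau$ an \emph{$(m,\alpha)$-witness}.
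\end{definition}

The set $K$ of attainable pairs is closed, hence compact. By \eqref{eq:solo}, never stopping witnesses the pair $(v_0,1)$, where $v_0^i=\max\{Z^i_i,0\}$. Note that $v_0\in D$, and that $v_0^i=Z^i_i$ for some $i$.

A $(0,\eta)$-witness of a pair $(v,0)$ is a $4\eta$-equilibrium. It therefore suffices to show that $R^*=\min\{R\colon(v,R)\in K\}$ equals $0$.

\step{Step 1: Adding a stage.}
A \emph{rule} of player $i$ is a map $x^i\colon S^i\to[0,1]$, giving her probability of stopping in one stage. Given a profile of rules $x$, let $p(x)$ be the probability that someone stops. Let $f^i(x;c)$ be the expected payoff of player $i$ in that stage if she receives $c$ when nobody stops. Suppose that $(v,R)\in K$ and that
\begin{equation}
\label{eq:rule}
f^i(\hat x^i,x^{-i};v^i+2\eta)\le f^i(x;v^i)+2\eta\qquad\text{for all $i$ and all rules $\hat x^i$.}
\end{equation}
We claim that $(v',(1-p(x))R)\in K$, where $v'^i=f^i(x;v^i)$.

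Let the players use $x$ at stage $m$ and then follow an $(m+1,\alpha)$-witness of $(v,R)$. For $A\in\calH_m$, apply the witness inequalities to the event $A\cap\{\text{nobody stops at }m\}$, which lies in $\calH_{m+1}$. The expected payoff on $A$ is at least $\prob(A)f^i(x;v^i-R)-\alpha$, and $f^i(x;v^i-R)=v'^i-(1-p(x))R$.

Given $\calH_m$, a deviation $\sigma^i\ge m$ uses some rule $\hat x^i$ at stage $m$. If nobody stops at $m$, it coincides with the strategy $\max\{\sigma^i,m+1\}$. Its expected payoff on $A$ is thus at most $\E[\one_Af^i(\hat x^i,x^{-i};v^i+2\eta)]+\alpha$. The claim follows from \eqref{eq:rule}.

\step{Step 2: If $(v,R)\in K$ and $v\notin D$, then $K$ contains a pair $(v',(1-p)R)$ with $p>0$.}
The sets of rules are convex and compact in the product topology. The functions $f^i(\cdot\,;v^i)$ are continuous and affine in each rule. By the fixed point theorem of \cite{Glicksberg52}, the one-stage game with these payoffs has an equilibrium $x$. It satisfies \eqref{eq:rule}, because raising $c$ by $2\eta$ raises $f^i$ by at most $2\eta$. Some player has $v^i<y^i-\eta<Z^i_i$, and she would stop on $k_i$ if nobody else ever stopped. Hence $p(x)>0$.

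\step{Step 3: If $(v,R)\in K$, $v\in D$, and $v^i\le Z^i_i$, then for all small $p>0$ the pair $\bigl((1-p)v+pZ_i,\ (1-p)R\bigr)$ lies in $K$.}
Let player $i$ stop with probability $\lambda\le\eta/6$ on the signal $k_i$, and let there be no other stopping. Then $p=\lambda\,\nu(s^i=k_i)$ and $v'=(1-p)v+pZ_i$. We verify \eqref{eq:rule}.

For player $i$, the left-hand side is at most $\max\{y^i,v^i+2\eta\}=v^i+2\eta\le v'^i+2\eta$. Consider $j\ne i$, with $c=v^j+2\eta\le3$. On each of her signals, stopping yields at most $y^j+2\lambda\le c-\eta+2\lambda$, and continuing yields at least $c-4\lambda$. So it is optimal to continue on all signals, which yields $(1-p)c+pZ^j_i\le v'^j+2\eta$.

\step{Step 4: The set $K_D=\{(v,R)\in K\colon v\in D\}$ is convex.}
This is the only step that uses conditional atomlessness. Since $K_D$ is closed, it suffices to treat the midpoint of two pairs $(v_1,R_1),(v_2,R_2)\in K_D$. Fix $m$ and $\alpha$. The event given by Lemma~\ref{lem:coin} is independent of $\calH_m$. Approximating it, we find $m'>m$ and $F\in\calF_{m'}$ with
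\[
|\prob(A\cap F)-\prob(A)/2|\le\alpha\qquad\text{for all }A\in\calH_m .
\]
Let the players wait until stage $m'$. They then follow an $(m',\alpha)$-witness of the first pair on $F$, and of the second pair off $F$. On $A\in\calH_m$, the expected payoff of player $i$ is at least
\[
\prob(A\cap F)(v^i_1-R_1)+\prob(A\setminus F)(v^i_2-R_2)-2\alpha .
\]
For a deviation $\sigma^i\ge m$, use \eqref{eq:solo} on $\{\sigma^i<m'\}$ and the witnesses on $\{\sigma^i\ge m'\}\in\calH_{m'}$. Since $y^i\le\min\{v^i_1,v^i_2\}+2\eta$, its expected payoff on $A$ is at most
\[
\prob(A\cap F)(v^i_1+2\eta)+\prob(A\setminus F)(v^i_2+2\eta)+2\alpha .
\]
We have obtained an $(m,5\alpha)$-witness of the midpoint.

\step{Step 5: $R^*=0$.}
Suppose that $R^*>0$. By Step~2, the minimum $R^*$ is attained in $K_D$. The set
\[
K'=\{(v,R)\in K_D\colon v^i\le Z^i_i\text{ for some }i\}
\]
is compact and contains $(v_0,1)$. Let $(v,R)$ minimize $R$ over $K'$, and fix $i$ with $v^i\le Z^i_i$.

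For all small $p>0$, Step~3 provides a pair $(v',(1-p)R)\in K$ with $v'^i\le Z^i_i$. By minimality, $v'\notin D$. Letting $p\to0$, we see that $v$ is on the boundary of $D$. So $v^j=y^j-\eta<Z^j_j$ for some $j$, and $K'$ contains a neighborhood of $(v,R)$ in $K_D$.

Thus $(v,R)$ is a local minimizer of a linear function on the convex set $K_D$, and hence a global one. It follows that $R=R^*$. But $K$ contains a pair whose second component is $(1-p)R<R^*$, a contradiction. \qed

\section{Discussion}
\label{sec:discussion}

The two proofs locate the role of public randomness. In the example, the values jump from a neighborhood of $(1,1)$ into a region where nobody wants to stop. Public lotteries fill in the segment between the two ends of the jump, and Step~5 of Section~\ref{sec:exist} exploits such segments. Weakly correlated private histories cannot perform these lotteries, however long they are.

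A time-homogeneous two-player example needs infinitely many signals. If the signal sets are finite, regard each map from signals to $\{\text{stop},\text{continue}\}$ as an action. This gives a finite two-player recursive game with absorbing states, which has a stationary $\ep$-equilibrium by \cite{FTV96}. Stationary strategies require no monitoring, so they form an $\ep$-equilibrium of our game too.

If the law of the signals may depend on the stage, finitely many signals per stage suffice. In $\Gamma_\rho$, replace by $0$ every signal of stage $t$ that exceeds $t+N$. The probability that a signal is ever replaced is at most $4\delta2^{-N}$, so no expected payoff changes by more than $4\delta2^{-N}(W+1)$. For large $N$, nonexistence persists.

We made no attempt to optimize the constants, and our $\ep$ is extremely small. We also leave two questions open. Can existence fail in a quitting game with signals that are independent across players? Does Theorem~\ref{thm:exist} survive if the players see the public coin tosses only through independent channels with a small fixed error probability?

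\section*{Use of AI}
The proofs and the text of this paper were produced by Claude (Anthropic).

\end{document}
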